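# Optimality of the Superlinear Rate for Zeros of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the inverse of an m-accretive operator is Lipschitz continuous at 0 with modulus $a$, then iterating its resolvents with parameters $r_n\to\infty$ multiplies the error by at most about $a/r_n$ at step $n$. It is shown that no deterministic method which evaluates one resolvent per step, with parameter at most $r_n$, improves this worst-case rate by an exponential factor. This holds in every infinite-dimensional reflexive Banach space with a weakly continuous duality map, and in infinite-dimensional $L^p$ for $1<p<\infty$. In Hilbert spaces of dimension at least four, with $r_n\ge4a$ and the Lipschitz bound imposed globally, the proximal point algorithm is optimal among these methods up to a constant factor if and only if $\sum r_n^{-2}<\infty$.

2020 *Mathematics Subject Classification.* 47H06, 47J25, 65J15, 68Q17.
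*Keywords and phrases.* m-accretive operator, proximal point algorithm, superlinear convergence, lower bound.

## 1. Introduction

Let $X\neq\{0\}$ be a real Banach space, always assumed reflexive and smooth. Its normalized duality map $J$, determined by $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$, is then single-valued and norm-to-weak* continuous. A set-valued operator $A$ in $X$ is *accretive* when
$$\langle v-v',J(y-y')\rangle\ge0,\qquad v\in Ay,\ v'\in Ay',$$
and m-*accretive* when in addition $I+rA$ is onto for every $r>0$. In that case the *resolvents* $J_r=(I+rA)^{-1}$ are nonexpansive on $X$.

A *gauge* is an increasing homeomorphism $\varphi$ of $[0,\infty)$. The space $X$ has a *weakly continuous duality map* if, for some gauge, the map $J_\varphi(x)=\varphi(\|x\|)J(x)/\|x\|$, with $J_\varphi(0)=0$, is weak-to-weak* sequentially continuous.

Rockafellar [13] calls $A^{-1}$ *Lipschitz continuous at* 0 with modulus $a>0$ if $A$ has a zero $z$ such that
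$$\|y-z\|\le a\|v\|\tag{1.1}$$
whenever $v\in Ay$ and $\|v\|$ is small enough. Under this condition Domínguez Benavides, López Acedo and Xu [2] examined the scheme
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\qquad 0\le\alpha_n\le1,\quad \alpha_n\to0,\quad r_n\to\infty.\tag{1.2}$$
For a $\gamma$-uniformly convex space with a Fréchet differentiable norm and a weakly continuous duality map, their Theorem 4.1 gives, for large $n$,
$$\|x_{n+1}-z\|\le\Big[\alpha_n+\frac{a(1-\alpha_n)}{(a^\gamma+cr_n^\gamma)^{1/\gamma}}\Big]\|x_n-z\|,\tag{1.3}$$
where $c\in(0,1]$ depends on the space. We ask how far (1.3) can be improved, either by a finer analysis or by a different scheme.

Fix positive numbers $(r_n)$. A *method* is a sequence of arbitrary maps
$$(y_0,\dots,y_{n-1})\longmapsto(x_n,\rho_n)\in X\times(0,r_n],\qquad n\ge0 .$$
It is applied to $A$ by setting $y_n=J_{\rho_n}x_n$. We call $x_n$ the *query* and $y_n$ the *answer*. A method is thus deterministic, but it may be nonlinear, may use its whole history, and may depend on $a$.

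Let $\mathcal A$ be the class of m-accretive operators with a zero $z$ such that $\|z\|\le1$ and (1.1) holds for *all* $v\in Ay$. Lower bounds for this class apply a fortiori under Rockafellar's local condition. Put
$$E_n=\inf_{\text{methods}}\ \sup_{A\in\mathcal A}\|x_n-z\|,\qquad \pi_n=\prod_{k<n}\frac a{r_k}.$$
So $E_n$ is the best accuracy that $n$ resolvent evaluations can guarantee.

Our aim is to compare $E_n$ with $\pi_n$. In section 4 we prove that, if $r_n\to\infty$, then
$$\lim_{n\to\infty}(E_n/\pi_n)^{1/n}=1$$
in a class of spaces which contains every infinite-dimensional space covered by (1.3). In these spaces the factor $c^{-1/\gamma}a/r_n$ implicit in (1.3) can be lowered asymptotically to $a/r_n$, and no method lowers it further. In section 5 we prove that, in Hilbert spaces of dimension at least four and for $r_n\ge4a$, the worst-case error of the *proximal point algorithm* $x_{n+1}=J_{r_n}x_n$ is $O(E_n)$ exactly when $\sum r_n^{-2}<\infty$.

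Both lower bounds come from a nonlinear construction, given in sections 2 and 3. For each method it produces one operator on which the bound holds along the whole sequence. Replacing $A$ by $aA$ and $r_n$ by $r_n/a$, **we take $a=1$ in all lemmas and proofs.**

## 2. Patches

We shall use two facts about maps $F:X\to X$. First, $F$ is accretive if and only if $t\mapsto\langle F(y+th),J(h)\rangle$ is nondecreasing for all $y,h\in X$. Accretivity is therefore a local property: a map which coincides near each point with some accretive map is accretive. Second, by Martin's theorem [9], a continuous accretive map defined on all of $X$ is m-accretive.

Let $v\ne0$, $R>0$ and $C\ge2$. A $(v,R,C)$-*patch with centre* $c$ is a continuous accretive map $G:X\to X$ such that $R<\|c\|\le\|v\|$ and
$$G(0)=v,\qquad G(y)=4(y-c)\ \text{ if }\|y-c\|\le R,\qquad G(y)=4y\ \text{ if }\|y\|\ge C\|v\|.$$
A patch modifies $4I$ on a ball and moves its zero to $c$. Near $c$ it is again a translate of $4I$, so that another patch can be inserted there.

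For $M\ge6$, let $\mathcal B_M$ be the set of linear operators $B$ on $X$ with
$$\|B\|\le M,\qquad\langle Bu,J(u)\rangle\ge\frac{\|u\|^2}M,\qquad\|Bu\|\ge\Big(1+\frac1M\Big)\|u\|\qquad(u\in X).$$
These sets increase with $M$. Their members are invertible, since $B-I/M$ is m-accretive. Put
$$K(M)=16e^{18M^2},\qquad C(M)=MK(M).$$

**Lemma 2.1.** *Let $B\in\mathcal B_M$, $K=K(M)$, $0<t_1\le t_2$ and $\|c\|\le t_2$. Let $F:X\to X$ be continuous and accretive, with $F(u)=Bu$ for $\|u\|\le t_1$ and for $\|u\|\ge t_2$. Then there is a continuous accretive map $G:X\to X$ such that*

*(i) $G(c+u)=F(u)$ if $t_1\le\|u\|\le t_2$;*

*(ii) $G(c+u)=4u$ if $\|u\|\le t_1/K$, and $G(y)=4y$ if $\|y\|\ge Kt_2$;*

*(iii) $\|G(c+u)\|\ge(1+1/M)\|u\|$ if $\|u\|\notin[t_1,t_2]$.*

*Proof.* Join $B$ to $8B$, and $8B$ to $4I$, by segments. Every operator $\Gamma$ on these segments satisfies
$$\langle\Gamma u,J(u)\rangle\ge\|u\|^2/M,\qquad\|\Gamma u\|\ge(1+1/M)\|u\|.\tag{2.1}$$
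Only the second inequality for $\Gamma=8(1-\theta)B+4\theta I$ needs comment. If $\theta\ge1/2$, accretivity of $B$ gives $\|\Gamma u\|\ge2\|u\|$. If $\theta\le1/2$, then $\|\Gamma u\|\ge4\|Bu\|-2\|u\|\ge2\|u\|$.

We move along the segments by a logarithmic cut-off. Let $\Gamma_\theta$, $0\le\theta\le1$, be an affine parametrization of either segment in either direction. Then $\|\Gamma_1-\Gamma_0\|\le9M$. Put $E=e^{9M^2}$. Given $t_0>0$, let $\theta(t)$ equal 0 for $t\le t_0$, equal 1 for $t\ge Et_0$, and equal $\log(t/t_0)/(9M^2)$ in between. Set $H(u)=\Gamma_{\theta(\|u\|)}u$. For $0<\|u\|\le\|u'\|$ we have
$$\big\|H(u')-H(u)-\Gamma_{\theta(\|u'\|)}(u'-u)\big\|\le\frac{\|u\|}M\log\frac{\|u'\|}{\|u\|}\le\frac{\|u'-u\|}M .$$
By (2.1), the continuous map $H$ is accretive.

Define $G_0=F$ for $t_1/2\le\|u\|\le2t_2$. Going outwards, use maps of the form $H$ to pass from $B$ to $8B$ on the radii $[2t_2,2Et_2]$, and from $8B$ to $4I$ on $[4Et_2,4E^2t_2]$. Going inwards, do the same on $[t_1/(2E),t_1/2]$ and $[t_1/(4E^2),t_1/(4E)]$. Set $G_0=8B$ in the two gaps and $G_0=4I$ at the remaining radii. Then $G_0$ is continuous, and it is accretive by locality.

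It remains to shift the centre. Let $T=4E^2t_2=Kt_2/4$. Let $\chi$ equal 0 on $[0,2T]$, equal 1 on $[3T,\infty)$, and be affine in between. Put
$$G(c+u)=G_0(u)+4\chi(\|u\|)c .$$
For $\|u\|<2T$ this is $G_0(u)$. For $\|u\|>T$ it is $4(u+\chi(\|u\|)c)$, which is accretive because $u\mapsto\chi(\|u\|)c$ is nonexpansive. Hence $G$ is accretive.

Properties (i) and (ii) hold by construction, since $\|y\|\ge4T$ implies $\|y-c\|\ge3T$. Property (iii) follows from (2.1) where $\chi(\|u\|)=0$. Elsewhere $\|c\|\le\|u\|/2$, so $\|G(c+u)\|\ge2\|u\|$. ■

**Lemma 2.2.** *Let $B\in\mathcal B_M$, $C=C(M)$ and $0<R\le\|v\|/C$. There is a $(v,R,C)$-patch $G$ with centre $c=-B^{-1}v$ such that*
$$\|G(c+u)\|\ge\|u-\eta\|\qquad\text{whenever }\|u\|\ge R\text{ and }\|\eta\|\le R/C.$$

*Proof.* Apply Lemma 2.1 with $F=B$, $t_1=K(M)R$ and $t_2=\|v\|$. We have $R<t_1\le\|v\|/M\le\|c\|\le t_2$, so $G(0)=B(-c)=v$ and $G$ is a patch. The inequality $\|G(c+u)\|\ge(1+1/M)\|u\|$ now holds for every $u$, and it implies the assertion. ■

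## 3. The Resisting Operator

We now insert patches into one another while a method is running. Fix the following data:

- a nondecreasing sequence $(C_n)$ with $C_0\ge2$ and $r_n\ge9C_n^3$ for all $n$;
- numbers $\lambda_n\in(0,1]$;
- seminorms $q_n\le\|\cdot\|$ and unit vectors $u_n$ with $q_n(u_n)=1$.

Define
$$d_0=\tfrac12,\qquad s_n=d_n/r_n,\qquad d_{n+1}=\lambda_ns_n,\qquad R_n=9C_n^2s_n .$$
Then
$$d_n=\tfrac12\lambda_0\cdots\lambda_{n-1}\pi_n,\qquad R_{n+1}\le s_n/C_n,\qquad R_n/C_n\le d_n/2 .\tag{3.1}$$

**Remark 3.1.** Choosing the problem in response to the queries is the resisting oracle technique of Nemirovsky and Yudin [10]. It has been applied to monotone inclusions in Hilbert space by Park and Ryu [11] and by Jiang and Yoon [5], who conceal a new orthogonal direction at each step of a finite run. Below, the operator is left undecided on a ball which shrinks with each query. This requires no inner product and can be continued indefinitely.

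**Lemma 3.1.** *Suppose that to every finite sequence $v_0,\dots,v_n$ with $q_k(v_k)\ge s_k$ for $k\le n$ there are assigned two $(v_n,R_{n+1},C_n)$-patches, whose centres satisfy*
$$q_{n+1}(c^+-c^-)\ge2d_{n+1}.\tag{3.2}$$
*Then for every method one can choose a sequence $(v_n)$ with $q_n(v_n)\ge s_n$, one of the two assigned patches $G_n$ for each $n$, with centre $c_n$, and an m-accretive map $A:X\to X$ with a zero $z$, $\|z\|\le1$, such that*

*(i) the method applied to $A$ gives $\|x_n-z\|\ge d_n/2$ for all $n$;*

*(ii) the series $\eta_n=\sum_{k>n}c_k$ converges, and $\|\eta_n\|\le R_{n+1}/C_n$;*

*(iii) $A\in\mathcal A$, provided that $\|G_n(c_n+u)\|\ge\|u-\eta_n\|$ for all $n$ and all $\|u\|\ge R_{n+1}$.*

*Proof.* Before step $n$ we shall have answers $y_0,\dots,y_{n-1}$, two continuous accretive maps $A_n^\pm$ on $X$, and two points $w_n^\pm$ with $q_n(w_n^+-w_n^-)\ge2d_n$. Writing $\Omega_n^\pm$ for the closed ball of radius $R_n$ about $w_n^\pm$, we require for either sign that
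$$A_n^\pm(y)=4(y-w_n^\pm)\ \text{ on }\Omega_n^\pm,\qquad y_k\notin\Omega_n^\pm\ \text{ and }\ y_k+\rho_kA_n^\pm(y_k)=x_k\ \text{ for }k<n.\tag{3.3}$$
Start with $w_0^\pm=\pm u_0/2$ and $A_0^\pm(y)=4(y-w_0^\pm)$.

Let the method produce $(x_n,\rho_n)$. For at least one sign we have $q_n(x_n-w_n^\pm)\ge d_n$. Select such a sign and denote the corresponding objects by $A_n,w_n,\Omega_n$. There are two cases.

1°: $\|x_n-w_n\|\le8\rho_nC_ns_n$. Put $y_n=w_n$ and $v_n=(x_n-w_n)/\rho_n$.

2°: $\|x_n-w_n\|>8\rho_nC_ns_n$. Put $y_n=(I+\rho_nA_n)^{-1}x_n$ and $v_n=s_nu_n$.

In case 2° we have
$$\|y_n-w_n\|>C_ns_n=C_n\|v_n\|.\tag{3.4}$$
Indeed, otherwise $y_n\in\Omega_n$ and $x_n-w_n=(1+4\rho_n)(y_n-w_n)$. Since $C_ns_n\le d_n/2\le\|x_n-w_n\|/2$, this would give
$$\|x_n-w_n\|\le C_ns_n+4\rho_nC_ns_n<\|x_n-w_n\|.$$

In both cases $q_n(v_n)\ge s_n$ and $\|v_n\|\le8C_ns_n$. Let $G^\pm$ be the patches assigned to $v_0,\dots,v_n$, with centres $c^\pm$. Define $w_{n+1}^\pm=w_n+c^\pm$ and
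$$A_{n+1}^\pm(y)=\begin{cases}G^\pm(y-w_n),&y\in\Omega_n,\\ A_n(y),&y\notin\Omega_n.\end{cases}$$
This map agrees with $A_n$ when $\|y-w_n\|\ge C_n\|v_n\|$, and $C_n\|v_n\|<R_n$. It is therefore continuous and, by locality, accretive. Every $y\in\Omega_{n+1}^\pm$ satisfies
$$\|y-w_n\|\le\|v_n\|+s_n\le9C_ns_n=R_n/C_n.\tag{3.5}$$
In particular $\Omega_{n+1}^\pm\subset\Omega_n$.

It follows that (3.3) passes to $n+1$, once it is checked for the new answer. In case 1° this follows from $G^\pm(0)=v_n$ and $\|c^\pm\|>R_{n+1}$. In case 2°, (3.4) gives $A_{n+1}^\pm(y_n)=A_n(y_n)$. It also gives $y_n\notin\Omega_{n+1}^\pm$, because $\|v_n\|+s_n=2s_n\le C_ns_n$. The required separation of $w_{n+1}^\pm$ is (3.2). This completes the induction. The sign selected at step $n+1$ determines $G_n$ and $c_n$.

The balls $\Omega_n$ decrease and their radii tend to zero. Let $z$ be their common point. By (3.5) and (3.1),
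$$\|z-w_n\|\le R_n/C_n\le d_n/2 .$$
Hence $\|z\|\le1$ and $\|x_n-z\|\ge d_n/2$. Since $\eta_n=z-w_{n+1}$, we also obtain (ii).

Define $Az=0$, and $Ay=A_n(y)$ for $y\notin\Omega_n$; the latter value does not depend on $n$. At any two points other than $z$, the map $A$ agrees with a single $A_n$. For $y\ne z$ and large $n$ we have $\langle Ay,J(y-w_n)\rangle\ge0$, and in the limit $\langle Ay,J(y-z)\rangle\ge0$. So $A$ is accretive.

Let $\rho>0$ and $x\ne z$. If $y=(I+\rho A_n)^{-1}x$ lies in $\Omega_n$, then $\|x-w_n\|\le(1+4\rho)R_n$, which is false for large $n$. For such $n$ we get $y+\rho Ay=x$. As also $z+\rho Az=z$, the map $A$ is m-accretive. By (3.3), $y_n=(I+\rho_nA)^{-1}x_n$ for all $n$. The method applied to $A$ thus reproduces our sequences, and (i) is proved.

Finally assume the condition in (iii). If $y\notin\Omega_0$, then $\|Ay\|=4\|y-w_0\|\ge\|y-z\|$. If $y\in\Omega_n\setminus\Omega_{n+1}$, then $u=y-w_{n+1}$ has norm greater than $R_{n+1}$, and
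$$\|Ay\|=\|G_n(c_n+u)\|\ge\|u-\eta_n\|=\|y-z\|.$$
Therefore $A\in\mathcal A$. ■

## 4. Rate of Convergence in Banach Spaces

By Lemma 2.2, the separation of two centres is governed by the operators in
$$\mathcal D_M=\Big\{\tfrac12\big[(B^+)^{-1}-(B^-)^{-1}\big]:B^\pm\in\mathcal B_M\Big\}.$$
They all have norm less than 1. Call a pair $(\mu,M)$, $\mu>0$, *admissible* if for every $L\ge1$ some product of $L$ members of $\mathcal D_M$ has norm greater than $\mu^L$. Let $\sigma(X)\le1$ be the supremum of $\mu$ over all admissible pairs.

**Remark 4.1.** The first lemma is auxiliary and is not claimed as new. Its limit formula is that of Lim and Xu [8], and spaces satisfying (4.1) below were studied by Kalton and Werner [6]. We prove the form that we need.

**Lemma 4.1.** *Let $X$ be infinite-dimensional with a weakly continuous duality map. There is $p\in(1,\infty)$ such that, for all $k\ge1$ and $\kappa>1$, there exist linear maps $U:\ell^p_k\to X$ and $V:X\to\ell^p_k$ with $VU=I$ and $\|U\|\|V\|\le\kappa$.*

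*Proof.* Let $\Phi(t)=\int_0^t\varphi$. If $(\xi_n)$ is weakly null, dominated convergence gives
$$\Phi(\|\xi_n+x\|)-\Phi(\|\xi_n\|)=\int_0^1\langle x,J_\varphi(\xi_n+tx)\rangle\,dt\longrightarrow\Phi(\|x\|).$$
Take a weakly null sequence of unit vectors $e_n$, and a unit vector $x$. For $s,t\ge0$, the limit $\nu=\lim\|se_n+tx\|$ exists and satisfies $\Phi(b\nu)=\Phi(bs)+\Phi(bt)$ for every $b>0$. So the continuous function $\Phi(b\Phi^{-1}(\cdot))$ is additive, and hence linear. It follows that $\Phi/\Phi(1)$ is multiplicative, that is, $\Phi(t)=\Phi(1)t^p$. Here $p>1$ because $\varphi$ is a gauge. Consequently, for every weakly null $(\xi_n)$ and every $x$,
$$\|\xi_n+x\|^p-\|\xi_n\|^p\longrightarrow\|x\|^p.\tag{4.1}$$

The unit functionals $e_n^*=J(e_n)$ are weak* null. With $p'=p/(p-1)$ we claim that
$$\limsup_n\|f+te_n^*\|\le(\|f\|^{p'}+|t|^{p'})^{1/p'},\qquad f\in X^*,\ t\in\mathbf R.\tag{4.2}$$
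Choose unit vectors $\xi_n$ norming $f+te_n^*$. Pass to a subsequence which realizes the upper limit and along which $\xi_n$ converges weakly to some $x$. Then
$$\|f+te_n^*\|=f(x)+t\langle\xi_n-x,e_n^*\rangle+o(1),$$
while $\|\xi_n-x\|^p\to1-\|x\|^p$ by (4.1). Hölder's inequality yields (4.2).

The limit $\|x+te_n\|^p\to\|x\|^p+|t|^p$ and the bound (4.2) are uniform on compact sets of pairs $(x,t)$ and $(f,t)$. Given $\varepsilon\in(0,1)$, we can therefore choose $n_1<\dots<n_k$ inductively so that the maps
$$U_0(t_1,\dots,t_k)=\sum_it_ie_{n_i},\qquad Vx=(\langle x,e_{n_i}^*\rangle)_{i\le k}$$
satisfy $\|U_0\|\le1+\varepsilon$ and $\|V^*\|\le1+\varepsilon$, and so that $|\langle e_{n_i},e_{n_j}^*\rangle|\le\varepsilon/k$ for $i\ne j$. Then $\|VU_0-I\|\le\varepsilon$. Take $U=U_0(VU_0)^{-1}$ with $\varepsilon$ small. ■

**Lemma 4.2.** *We always have $\sigma(X)\ge1/2$. Moreover $\sigma(X)=1$ in each of the following cases:*

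*(a) $X$ is infinite-dimensional and has a weakly continuous duality map;*

*(b) $X$ is an infinite-dimensional $L^p$ space, $1<p<\infty$;*

*(c) $X$ is a complex Banach space regarded as a real one.*

*Proof.* For small $\varepsilon>0$, the operators $(1+\varepsilon)I$ and $\varepsilon^{-1}I$ lie in some $\mathcal B_M$. The resulting member of $\mathcal D_M$ is a scalar which tends to $1/2$ as $\varepsilon\to0$. This proves the first assertion. In case (c), $\langle iu,J(u)\rangle=0$ for all $u$, so the complex scalars $B^\pm=\varepsilon\pm(1+\varepsilon)i$ lie in some $\mathcal B_M$. They give a scalar whose modulus tends to 1.

In cases (a) and (b) the conclusion of Lemma 4.1 is available; in $L^p$ one uses disjointly supported functions. On $\ell^p_N$ consider the isometry
$$S(t_1,\dots,t_N)=(-t_N,t_1,\dots,t_{N-1}).$$
Since $S^N=-I$, the operators $I-S^{\pm1}$ are invertible. From $(I-S)(1,\dots,1)=(2,0,\dots,0)$ we get
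$$m:=\|(I-S)^{-1}\|\ge N^{1/p}/2 .$$
Take $N$ so large that $m>1$.

Let $Q^\pm=tS^{\pm1}(I-tS^{\pm1})^{-1}$. At $t=1$ both operators have norm $m$, and $Q^+-Q^-=2(I-S)^{-1}-I$. We may thus fix $t\in(0,1)$ with
$$\|Q^\pm\|\le m+1,\qquad\|Q^+-Q^-\|\ge2m-2 .$$
Then $\Delta=(Q^+-Q^-)/(2m+8)$ has norm at least $(m-1)/(m+4)$. Fix also $\kappa>1$ with $t\kappa<1$ and $\kappa(m+1)\le m+2$.

Given $L$, regard $\ell^p_{N^L}$ as a space of functions of $L$ variables. For an operator $T$ on $\ell^p_N$, let $T_j$ denote its action in the $j$-th variable. Then $\|T_j\|=\|T\|$, and testing on a product function gives $\|T_L\cdots T_1\|=\|T\|^L$. Take $U,V$ for $k=N^L$ and this $\kappa$, and put
$$B_j^\pm=(m+4)(I-tUS_j^{\pm1}V),\qquad1\le j\le L .$$
These operators have norm at most $2(m+4)$ and satisfy
$$\langle B_j^\pm u,J(u)\rangle\ge(m+4)(1-t\kappa)\|u\|^2.$$
By the Neumann series,
$$(B_j^\pm)^{-1}=\frac{I+UQ_j^\pm V}{m+4},\qquad\|(B_j^\pm)^{-1}\|\le\frac{m+3}{m+4}.$$
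So $B_j^\pm\in\mathcal B_M$ for some $M$ independent of $L$, and $D_j=U\Delta_jV$ belongs to $\mathcal D_M$. Since $VD_L\cdots D_1U=\Delta_L\cdots\Delta_1$,
$$\|D_L\cdots D_1\|\ge\frac{\|\Delta\|^L}\kappa\ge\Big(\frac{m+1}{m+2}\cdot\frac{m-1}{m+4}\Big)^L .$$
Letting $N\to\infty$ gives $\sigma(X)=1$. ■

**Theorem 4.1.** *Let $X$ be reflexive and smooth, and let $r_n\to\infty$. For every method there is a single-valued $A\in\mathcal A$, defined on all of $X$, such that*
$$\liminf_{n\to\infty}\big(\|x_n-z\|/\pi_n\big)^{1/n}\ge\sigma(X)\ge\tfrac12 .$$
*In each of the cases (a), (b), (c) of Lemma 4.2 this lower limit is at least 1, and*
$$\lim_{n\to\infty}(E_n/\pi_n)^{1/n}=1 .$$

*Proof.* Let $f,g$ be unit functionals. Say that $D$ *links $f$ to $g$ with factor* $\lambda>0$ if $g\circ D=\lambda f$. For $D\in\mathcal D_M$ the factor is at most 1. We need two observations.

First, any $f$ is linked to any $g$ by a member of $\mathcal D_6$ with factor at least $1/8$. To see this, choose a unit vector $u$ with $g(u)=1$. Put $Tx=f(x)u/2$, $\tau=f(u)/2$ and $B^\pm=4(I\mp T)\in\mathcal B_6$. As $T^2=\tau T$, we find
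$$D=\frac{T}{4(1-\tau^2)},\qquad g\circ D=\frac{f}{8(1-\tau^2)} .$$

Second, an admissible pair $(\mu,M)$ provides $L$ consecutive links in $\mathcal D_M$ whose factors have product greater than $\mu^L$. Indeed, choose a unit functional $g_L$ with $\|g_L\circ D_L\cdots D_1\|>\mu^L$, and define $g_{i-1}=g_i\circ D_i/\|g_i\circ D_i\|$ for $i=L,\dots,1$.

Choose admissible pairs $(\mu_j,M_j)$, $j\ge1$, with $\mu_j\to\sigma(X)$ and $M_j$ nondecreasing. By repeating each pair often enough, we can arrange that
$$9C(M_j)^3\le\inf_{n\ge j-1}r_n\qquad\text{for all large }j.$$
Let the $j$-th block consist of $j$ consecutive links provided by $(\mu_j,M_j)$, followed by one link in $\mathcal D_6$ to the first functional of the next block. Numbering all links consecutively, we obtain unit functionals $f_n$ and operators $D_n$ with
$$f_{n+1}\circ D_n=\lambda_nf_n,\qquad0<\lambda_n\le1 .$$
If $n$ lies in block $i$, then $\lambda_0\cdots\lambda_{n-1}\ge\prod_{j\le i}(\mu_j^j/8)$, and $n\sim i^2/2$. Hence
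$$\liminf_n(\lambda_0\cdots\lambda_{n-1})^{1/n}\ge\sigma(X).\tag{4.3}$$

Put $C_n=C(M_j)$ for $n$ in block $j$. Then $r_n\ge9C_n^3$ with finitely many exceptions. Raising the exceptional $r_n$ enlarges the class of methods and changes $\pi_n$ by a bounded factor. So we may assume that there are no exceptions.

We apply Lemma 3.1 with $q_n=|f_n|$; the vectors $u_n$ exist by reflexivity. Let $B_n^\pm$ be the operators defining $D_n$. To $v_0,\dots,v_n$ assign the patches of Lemma 2.2 with centres $c^\pm=-(B_n^\pm)^{-1}v_n$. This is possible because $R_{n+1}\le s_n/C_n\le\|v_n\|/C_n$. Condition (3.2) holds, since
$$|f_{n+1}(c^+-c^-)|=2\lambda_n|f_n(v_n)|\ge2d_{n+1}.$$
Lemma 2.2 and parts (ii) and (iii) of Lemma 3.1 show that $A\in\mathcal A$. The lower bound now follows from part (i), (3.1) and (4.3).

For the upper bound on $E_n$, let $A\in\mathcal A$, $r>1$, $y=J_rx$ and $v=(x-y)/r\in Ay$. Then
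$$\|x-z\|\ge r\|v\|-\|y-z\|\ge(r-1)\|y-z\|.\tag{4.4}$$
Run the proximal point algorithm from $x_0=0$, using nonexpansiveness at the finitely many steps with $r_n\le1$. This gives $\limsup(E_n/\pi_n)^{1/n}\le1$, and Lemma 4.2 completes the proof. ■

**Remark 4.2.** Inequality (4.4) applies to (1.2) for large $n$ under the local form of (1.1) as well. Thus, if $\alpha_nr_n\to0$, the scheme (1.2) satisfies
$$\|x_{n+1}-z\|\le(1+o(1))\frac a{r_n}\|x_n-z\|.$$
By Theorem 4.1, in cases (a)–(c) no method satisfies this for all $A\in\mathcal A$ with a constant less than 1 in place of $1+o(1)$. That remains so if the estimate is required only from an index depending on $A$.

**Remark 4.3.** Some hypothesis on $X$ is needed, and the general constant $1/2$ is sharp. For $X=\mathbf R$, put $y_n=J_{r_n}x_n$ and $v_n=(x_n-y_n)/r_n$. The zero lies between $y_n$ and $y_n-av_n$. The midpoint $x_{n+1}=y_n-av_n/2$ therefore satisfies $|x_{n+1}-z|\le a|x_n-z|/(2r_n)$.

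## 5. Rate of Convergence in Hilbert Spaces

In this section $X$ is a Hilbert space. Put
$$W_n=\prod_{k<n}\frac a{(a^2+r_k^2)^{1/2}}\le\pi_n,\qquad\Lambda_n=\sum_{k<n}\frac{a^2}{r_k^2}.$$

**Remark 5.1.** Rockafellar's estimate [13] reads
$$\|J_rx-z\|\le a(a^2+r^2)^{-1/2}\|x-z\|,\qquad A\in\mathcal A .$$
Equality holds for $1/a$ times a plane rotation through a right angle. Hence, if $\dim X\ge2$, $W_n$ is the exact worst-case error of the proximal point algorithm started at 0. Tao and Yuan [14] and Gu and Yang [3] determined the sharp one-step factors of its relaxed versions. Their results concern that family of schemes only.

For arbitrary deterministic methods using one fixed resolvent $J_r$, Park and Ryu [11] found the optimal residual on strongly monotone operators, in a dimension growing with the number of steps. Strong monotonicity with modulus $1/a$ implies (1.1), and their rate is then $a/(a+2r)$ per step. For large $r$ this leaves a factor of about two per step between the lower bound and Rockafellar's estimate. Theorem 5.1 closes this gap as $r/a\to\infty$, and it allows varying parameters. For minimax results on Anderson acceleration, see [4].

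We first refine Lemma 2.2 so that the loss at each step is of second order.

**Lemma 5.1.** *Let $K=K(6)$, $C=6K$, $0<R\le\|v\|/C$, $g=KR$ and $0<\delta\le1$. Let $e$ be a unit vector orthogonal to $v$, and let $P$ be the orthogonal projection onto $\operatorname{span}\{v,e\}$. There are two $(v,R,C)$-patches $G^\pm$, with centres $c^\pm$, such that*

*(i) $\|c^+-c^-\|=2(1+\delta^2)^{-1/2}(\|v\|-g^2/\|v\|)$ and $\operatorname{dist}(c^\pm,\mathbf Re)\le g$;*

*(ii) $\|G^\pm(c^\pm+u)\|\ge\|u-\eta\|$ whenever $\|u\|\ge R$, $\|\eta\|\le R/C$ and $\|P\eta\|\le\delta g/2$.*

*Proof.* Put $b=(1+\delta^2)^{1/2}$ and note that $g\le\|v\|/6$. Let $Z$ be the skew operator with $Zv=\|v\|e$, $Ze=-v/\|v\|$ and $Z=ZP$. Let $h$ be the continuous nondecreasing function which equals $t$ for $t\le g$ and for $t\ge2\|v\|$, equals $g$ on $[g,\|v\|]$, and is affine on $[\|v\|,2\|v\|]$. Define $F^\pm(0)=0$ and
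$$F^\pm(u)=\pm bZu+2(u-Pu)+h(\|u\|)\frac u{\|u\|}.$$
The last term is the gradient of the convex function $u\mapsto\int_0^{\|u\|}h$, so $F^\pm$ is continuous and accretive. For $\|u\|\le g$ and for $\|u\|\ge2\|v\|$ it agrees with
$$\pm bZ+2(I-P)+I\in\mathcal B_6 .$$

Let $\tau=(\|v\|^2-g^2)^{1/2}/b$, so that $g\le\tau\le\|v\|$, and put
$$c^\pm=-\frac\tau{\|v\|^2}(gI\mp b\tau Z)v .$$
Since $g^2+b^2\tau^2=\|v\|^2$, we have $\|c^\pm\|=\tau$ and
$$F^\pm(-c^\pm)=\|v\|^{-2}(gI\pm b\tau Z)(gI\mp b\tau Z)v=v .$$
Lemma 2.1, with $t_1=g$ and $t_2=2\|v\|$, now gives patches $G^\pm$ with centres $c^\pm$. Assertion (i) can be read off from the formula for $c^\pm$.

If $\|u\|\notin[t_1,t_2]$, assertion (ii) follows from Lemma 2.1(iii), because $\|\eta\|\le\|u\|/6$. If $\|u\|\in[t_1,t_2]$, then $h(\|u\|)\ge g$, and expanding the square gives
$$\|F^\pm(u)\|^2\ge(1+\delta^2)\|Pu\|^2+4\|u-Pu\|^2+g^2 .$$
On the other hand,
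$$\|u-\eta\|^2\le(1+\delta^2)\|Pu\|^2+2\|u-Pu\|^2+(1+\delta^{-2})\|P\eta\|^2+2\|\eta\|^2 .$$
Each of the last two terms is at most $g^2/2$, and (ii) follows. ■

The next lemma improves on two consecutive proximal steps. Like Kim's acceleration [7], it uses monotonicity between consecutive answers.

**Lemma 5.2.** *Let $A\in\mathcal A$ and $\rho,r\ge4$. Given $x$, put*
$$y=J_\rho x,\qquad v=\frac{x-y}\rho,\qquad y'=J_r\Big(y-\frac vr\Big),\qquad x''=y'+\frac v{r(r^2+3)} .$$
*Then*
$$\|x''-z\|^2\le\frac{\|x-z\|^2}{(\rho^2+1)(r^2+3/2)} .$$

*Proof.* Translate so that $z=0$. We have $v\in Ay$ and $y=y'+v/r+rv'$ with $v'\in Ay'$. The inequality $\langle v-v',y-y'\rangle\ge0$ becomes
$$(r^2-1)\langle v,v'\rangle\ge r^2\|v'\|^2-\|v\|^2 .$$
Together with $\langle y',v'\rangle\ge0$ and $\|v'\|\ge\|y'\|$, this yields
$$\begin{aligned}\|y\|^2&=\|y'+v/r\|^2+r^2\|v'\|^2+2r\langle y',v'\rangle+2\langle v,v'\rangle\\&\ge\|y'+v/r\|^2+(r^2+2)\|y'\|^2-\frac{2\|v\|^2}{r^2-1}\\&=(r^2+3)\|x''\|^2-\varepsilon\|v\|^2 .\end{aligned}$$
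Here, with $s=r^2$,
$$\varepsilon=\frac2{s-1}-\frac{s+2}{s(s+3)}=\frac{s^2+5s+2}{s(s-1)(s+3)}\le\frac3{2s+3}.$$
The last inequality amounts to $s^3-7s^2-28s-6\ge0$, which holds for $s\ge16$.

Since $(\rho^2-\varepsilon)(\|v\|^2-\|y\|^2)\ge0$ and $\langle y,v\rangle\ge0$, we also have
$$\|y\|^2+\varepsilon\|v\|^2\le\frac{1+\varepsilon}{1+\rho^2}\big(\|y\|^2+\rho^2\|v\|^2\big)\le\frac{1+\varepsilon}{1+\rho^2}\|x\|^2 .$$
The lemma follows, because $(1+\varepsilon)/(s+3)\le1/(s+3/2)$. ■

**Theorem 5.1.** *There is an absolute constant $\beta>0$ with the following property. Let $X$ be a Hilbert space of dimension at least four, and let $r_n\ge4a$ for all $n$. Then*

*(i) for every method there is a single-valued $A\in\mathcal A$ with $\|x_n-z\|\ge e^{-\beta(1+\Lambda_n)}\pi_n$ for all $n$;*

*(ii) for all $n$,*
$$e^{-\beta(1+\Lambda_n)}\le\frac{E_n}{W_n}\le2e^{-\Lambda_n/10}.$$

*In particular, $\sup_nW_n/E_n<\infty$ if and only if $\sum_nr_n^{-2}<\infty$.*

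*Proof.* Let $K$ and $C$ be as in Lemma 5.1, and put $r_*=9C^3$. Suppose first that $r_n\ge r_*$ for all $n$. We apply Lemma 3.1 with $C_n=C$, $q_n=\|\cdot\|$ and
$$\lambda_n=\Big(1-\frac{4C^6}{r_{n+1}^2}\Big)(1+\delta_n^2)^{-1/2},\qquad\text{where }\delta_n=\frac4{r_{n+2}} .$$
The numbers $g_n=KR_{n+1}$ satisfy
$$g_n\le\frac{2C^3s_n}{r_{n+1}},\qquad g_{n+1}\le\frac{g_n}{r_{n+2}} .\tag{5.1}$$

Given $v_0,\dots,v_n$, choose a unit vector $e_n$ orthogonal to $v_n$ and, if $n\ge1$, also to $v_{n-1}$ and $e_{n-1}$. This is where $\dim X\ge4$ is used. Assign the patches of Lemma 5.1 for the data $v_n,R_{n+1},\delta_n,e_n$, and let $P_n$ be the corresponding projection. Since $\|v_n\|\ge s_n$, Lemma 5.1(i) and (5.1) give
$$\tfrac12\|c^+-c^-\|\ge(1+\delta_n^2)^{-1/2}(s_n-g_n^2/s_n)\ge\lambda_ns_n=d_{n+1}.$$
Thus (3.2) holds, and Lemma 3.1 produces an operator $A$.

To see that $A\in\mathcal A$, write $\eta_n=c_{n+1}+\eta_{n+1}$. As $P_ne_{n+1}=0$, Lemma 5.1(i) gives $\|P_nc_{n+1}\|\le g_{n+1}$. Also $\|\eta_{n+1}\|\le R_{n+2}\le g_{n+1}$. By (5.1),
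$$\|P_n\eta_n\|\le2g_{n+1}\le\delta_ng_n/2 .$$
Since moreover $\|\eta_n\|\le R_{n+1}/C$, Lemma 5.1(ii) verifies the condition of Lemma 3.1(iii).

We now have $\|x_n-z\|\ge\frac14\lambda_0\cdots\lambda_{n-1}\pi_n$, with
$$\lambda_k\ge\exp\big(-8C^6r_{k+1}^{-2}-8r_{k+2}^{-2}\big).$$
This proves (i) when all $r_n\ge r_*$.

In general, apply this case to $r_n'=\max\{r_n,r_*\}$, noting that a method for $(r_n)$ is also a method for $(r_n')$. The inequality
$$r_n/r_n'\ge\exp\big(-r_n^{-2}\,r_*^2\log r_*\big)$$
shows that only the constant $\beta$ changes. This proves (i), and with it the first inequality in (ii).

For the second inequality in (ii), start from $x_0=0$. Group the steps $0,\dots,n-1$ into the pairs $(0,1),(2,3),\dots$, or else into the pairs $(1,2),(3,4),\dots$. Use Lemma 5.2 on each complete pair and an ordinary proximal step at each remaining index. A pair $(k-1,k)$ improves the bound $W_n$ by the factor
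$$\Big(\frac{r_k^2+1}{r_k^2+3/2}\Big)^{1/2}\le\exp\Big(-\frac1{5r_k^2}\Big).$$
Each $k\in\{1,\dots,n-1\}$ is the second member of a pair in exactly one of the two groupings. The better grouping therefore gives
$$E_n\le W_n\exp\Big(-\frac1{10}\sum_{k=1}^{n-1}r_k^{-2}\Big)\le2W_ne^{-\Lambda_n/10}.$$
The last assertion of the theorem follows from (ii). ■

**Remark 5.2.** Affine operators, such as the rotation of Remark 5.1, cannot give these lower bounds when $r_n\to\infty$. Take $a=1$ and consider the operators $Ay=B(y-z)$ in $\mathcal A$, with $B$ bounded and linear. Then $T=B^{-1}$ is an accretive contraction.

Run the proximal point algorithm from $x_0=0$ and put $v_k=(x_k-x_{k+1})/r_k$. The polynomials $t^k\prod_{k<j<n}(r_j+t)$, $0\le k<n$, form a basis of the polynomials of degree less than $n$. Hence for every real monic polynomial $p_n$ of degree $n$ there are coefficients $b_k$, independent of $A$, such that
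$$x_n+\sum_{k<n}b_kv_k-z=p_n(T)\prod_{k<n}(r_kI+T)^{-1}(x_0-z).$$
The unit disc and the right half-plane are spectral sets for the complexification of $T$. By the theorem of Badea, Beckermann and Crouzeix [1], their intersection $\mathbf D$ satisfies
$$\|p_n(T)\|\le(2+2/\sqrt3)\max_{\mathbf D}|p_n|.$$
Let $p_n$ be the Chebyshev polynomial of the half-disc $\mathbf D$, which is real by symmetry. Then $(\max_{\mathbf D}|p_n|)^{1/n}$ tends to the logarithmic capacity of $\mathbf D$, which is $4/(3\sqrt3)<0.77$ (see [12, Chapter 5]). On affine operators one thus obtains an error $O(0.77^n\pi_n)$, which Theorem 5.1 excludes for the full class $\mathcal A$.

**Remark 5.3.** The constant $\beta$ given by the proof is very large, and we have not tried to reduce it. We do not know whether the criterion of Theorem 5.1 persists in dimensions two and three, or whether $(E_n/\pi_n)^{1/n}\to1$ in every infinite-dimensional space when $r_n\to\infty$. Randomized methods are not covered by our argument.
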